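# On the distance from satisfiability of 2CNF formulas without read-once refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far from satisfiable a 2CNF formula can be if it has no read-once resolution (ROR) refutation. Let $\tau$ denote the least number of clauses falsified by an assignment. We show that a 2CNF formula with $m$ clauses and no ROR refutation has $\tau\le\lfloor m/6\rfloor$, and that this bound is attained for every $m$. If the implication graph is also strongly connected, then $\tau\le 200\sqrt n$, where $n$ is the number of variables, however many clauses there are. We construct strongly connected formulas with no ROR refutation and $\tau=\sqrt{n/8}$, so the second bound is optimal up to its constant. Deciding ROR existence remains **NP-complete** close to both bounds: for 2CNF formulas with $\tau\ge m/6-m^{\varepsilon}$, for any fixed $\varepsilon>0$, and for strongly connected ones with $\tau\ge\sqrt n/3$.

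## 1 Introduction

A resolution refutation is read-once if each input clause and each derived clause takes part in at most one step. Such refutations are short, but an unsatisfiable formula need not have one. Iwama and Miyano [5] proved that deciding whether one exists (the ROR problem) is **NP-complete**.

Kleine Büning, Wojciechowski and Subramani [7] studied this proof system on 2CNF formulas. They showed that the ROR problem is still **NP-complete**, and that two copies of each clause always suffice for a refutation. Since then, Abbasizanjani and Kullmann [1] have classified the minimal unsatisfiable 2CNF formulas. Kullmann and Clewer [9] have refined the hardness result of [7] for sub-formulas of deficiency one.

The example of incompleteness in [7] becomes satisfiable when one clause is deleted. We ask how far the results of [7] extend to formulas that are more robustly unsatisfiable. How far from satisfiable can a formula be and still need a second copy of some clause? Up to what distance does the ROR problem stay hard? We know of no earlier bound on this distance other than $m/4$, which a random assignment gives for all formulas with $m$ two-literal clauses.

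The closest earlier question is that of Lieberherr and Specker [10], who asked what fraction of a CNF formula can be satisfied when every $k$ of its clauses are satisfiable. The answer tends to $3/4$ as $k$ grows (Trevisan [13]; see also Král' [8]). That hypothesis excludes small contradictions, whereas ours excludes read-once contradictions of every size.

We obtain the following results for 2CNF formulas with $n$ variables, $m$ clauses and distance $\tau$ from satisfiability.

1. If there is no ROR refutation, then $\tau\le\lfloor m/6\rfloor$, and this is best possible. In polynomial time, one can find either an ROR refutation or an assignment that satisfies at least $5/6$ of the clauses.
2. If there is no ROR refutation and the implication graph is strongly connected, then $\tau\le200\sqrt n$.
3. There are arbitrarily large strongly connected formulas with no ROR refutation, at most three occurrences of each variable, and $\tau=\sqrt{n/8}$.
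4. The ROR problem is **NP-complete** for formulas with $\tau\ge m/6-m^\varepsilon$, for any fixed $\varepsilon>0$, and for strongly connected formulas with $\tau\ge\sqrt n/3$.

Section 2 contains definitions and three basic lemmas. The two upper bounds are proved in Sections 3 and 4. Section 5 gives the construction, and Section 6 gives the hardness results. Section 7 concludes.

## 2 Preliminaries

In this section, we fix our notation and describe read-once refutations in terms of walks.

A clause consists of one or two literals on distinct variables. A formula is a finite set of clauses. We write $(u\to v)$ for $(\neg u\vee v)$. A set of literals is **consistent** if it contains no complementary pair.

**Definition 2.1.** A **read-once refutation** of $\Phi$ is a tree-like resolution refutation whose leaves are pairwise distinct clauses of $\Phi$. A formula with no such refutation is **ROR-free**.

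By the copy complexity theorem of [7], the unsatisfiable ROR-free formulas are those that need exactly two copies.

**Definition 2.2.** The **distance** $\tau(\Phi)$ is the least number of clauses of $\Phi$ falsified by an assignment. Equivalently, it is the least number of clauses whose deletion makes $\Phi$ satisfiable.

The **implication graph** $G(\Phi)$ has both literals of each variable of $\Phi$ as vertices. A clause $(a\vee b)$ gives the arcs $\neg a\to b$ and $\neg b\to a$, and a unit clause $(a)$ gives the arc $\neg a\to a$. We call a non-empty formula **strongly connected** if its implication graph is.

For a walk $W$, let $\mathrm{cl}(W)$ be the set of clauses of its arcs. The **mirror** of $W$ is obtained by reversing $W$ and complementing its literals. It is a walk with the same clauses.

**Definition 2.3.** A **flip** from $y$ is a walk from the literal $y$ to $\neg y$. A flip $u_0,\dots,u_\ell$ is **simple** if $u_0,\dots,u_{\ell-1}$ have distinct variables. A closed walk or a strong component is **contradictory** if it contains a complementary pair.

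The **variable graph** of a formula is the undirected multigraph with a vertex for each variable and an edge for each two-literal clause. A shortest flip of a formula is simple. If there are no unit clauses, the clauses of a simple flip form a cycle in the variable graph.

We use the following standard facts [2].

- A formula is unsatisfiable if and only if it has a contradictory closed walk.
- A contradictory strong component is closed under complementation.
- A satisfiable formula with no flip from $y$ has a model in which $y$ is true. (Take any model and make all literals reachable from $y$ true.)

The "if" direction of the next lemma is essentially Lemma 6.1 of [7].

**Lemma 2.1.** *$\Phi$ has a read-once refutation if and only if, for some literal $y$, there are flips from $y$ and from $\neg y$ with no clause in common.*

**Proof:** We claim that if $(a\vee b)$ is derived from a set of clauses, then these clauses give a walk from $\neg a$ to $b$. Here a unit clause $(a)$ is read as $(a\vee a)$. The claim follows by induction on the derivation. Resolving the two-literal clauses $(a\vee z)$ and $(\neg z\vee b)$ gives $\neg a\leadsto z\leadsto b$. Resolving $(z)$ and $(\neg z\vee b)$ gives $\neg b\leadsto\neg z\leadsto z\leadsto b$. A read-once refutation derives some $(y)$ and $(\neg y)$ from disjoint sets of clauses, so it yields the two flips.

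Conversely, shorten a flip from $y$ to a path $y=u_0,u_1,\dots$. Let $j$ be least such that $u_j=\neg u_i$ for some $i<j$. The first $j$ arcs have distinct clauses. Resolving along $u_i,\dots,u_j$ gives $(\neg u_i)$. Resolving backwards along $u_0,\dots,u_i$ then gives $(\neg y)$. The other flip gives $(y)$ in the same way, and one more step completes a read-once refutation. $\Box$

In particular, a variable-disjoint union of ROR-free formulas is ROR-free.

*Example (1):* The following unsatisfiable formula is taken from [7]:
$$\Theta=\{(x_1\vee x_2),\ (x_3\vee x_4),\ (\neg x_1\vee\neg x_3),\ (\neg x_1\vee\neg x_4),\ (\neg x_2\vee\neg x_3),\ (\neg x_2\vee\neg x_4)\}.$$
Its variable graph is $K_4$, which has no two edge-disjoint cycles. Hence $\Theta$ is ROR-free.

A **core** of $\Phi$ is the set of clauses whose literals all lie in a given contradictory strong component. Cores are strongly connected formulas on disjoint sets of variables.

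**Lemma 2.2.** *If clauses are deleted so that every core of $\Phi$ becomes satisfiable, then $\Phi$ becomes satisfiable. Hence $\tau(\Phi)$ is the sum of the distances of its cores.*

**Proof:** Every contradictory closed walk lies in a single core, and the cores are disjoint. $\Box$

Both upper bounds rest on the following property.

**Lemma 2.3.** *Let $\Phi$ be strongly connected and ROR-free, and let $Z$ be a flip from $y$. Then $\Phi\setminus\mathrm{cl}(Z)$ has a model in which $y$ is false.*

**Proof:** Suppose that $\Phi\setminus\mathrm{cl}(Z)$ has a contradictory closed walk $W$, and let $F=\mathrm{cl}(W)$. The graph $G(F)$ is the union of $W$ and its mirror. These share a vertex, so $G(F)$ is strongly connected.

Take a shortest path $R$ in $G(\Phi)$ from the vertex set of $G(F)$ to $y$, and let $u$ be its first vertex. Every arc of $R$ has its head outside $G(F)$, so $R$ uses no clause of $F$. Thus $R$, $Z$ and the mirror of $R$ form a flip from $u$ that avoids $F$. But $G(F)$ contains a flip from $\neg u$, which contradicts Lemma 2.1.

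So $\Phi\setminus\mathrm{cl}(Z)$ is satisfiable. By Lemma 2.1, it has no flip from $\neg y$. It therefore has a model in which $\neg y$ is true. $\Box$

## 3 The Distance of ROR-free 2CNF Formulas

In this section, we find the exact bound in terms of the number of clauses. The random assignment below adapts a familiar argument for large cuts in graphs (see, e.g., [3]).

**Lemma 3.1.** *Let $\Phi$ be strongly connected and ROR-free, with $n$ variables and $m$ clauses. Then $\Phi$ has no unit clause, $\tau(\Phi)<n/2$, and $\tau(\Phi)\le m/6$.*

**Proof:** Let $Z=u_0,\dots,u_\ell$ be a shortest flip of $\Phi$. It is simple, so $\ell\le n$. By Lemma 2.3, some assignment $\sigma$ makes $u_0$ false and falsifies only clauses of $Z$.

The clause of an arc is falsified exactly when the arc leads from a true literal to a false one. Let $f$ be the number of such arcs on $Z$, so that $f\ge\tau(\Phi)\ge1$. Since $Z$ starts at a false literal and ends at a true one, it has $f+1$ arcs from false to true. Hence
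$$\ell\ge2f+1\ge3.$$
This gives $\tau(\Phi)<n/2$. It also excludes unit clauses, which are flips of length one.

Call a set of literals on distinct variables a **block** if every clause on two of its variables has the form $(a\to b)$ with $a$ and $b$ in the set. We say that the block **contains** these clauses.

Any $\ell-1$ consecutive literals among $u_0,\dots,u_{\ell-1}$ form a block. Indeed, let $u_i$ and $u_j$ be two of them, with $i<j$. A clause $(\neg u_i\vee\neg u_j)$ would give the flip $u_i,\dots,u_j,\neg u_i$. A clause $(u_i\vee u_j)$ would give the flip $\neg u_j,u_i,\dots,u_j$. Both have length $j-i+1<\ell$.

We now find variable-disjoint blocks that contain at least $\ell-1$ clauses in total. By strong connectivity, there is an arc $w\to u_0$.

1. Suppose that the variable of $w$ does not occur on $Z$. Then $\{w,u_0\}$ is a block, since $(w\vee u_0)$ or $(\neg w\vee\neg u_0)$ would give a flip of length two. It contains at least one clause, and the block $\{u_1,\dots,u_{\ell-1}\}$ contains at least $\ell-2$.
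2. Otherwise, after replacing $Z$ by its mirror if necessary, $w=u_i$ for some $1\le i\le\ell-1$. The flip $u_i,\dots,u_\ell,\neg u_i$ has length $\ell-i+1$, so $i=1$. The block $\{u_0,\dots,u_{\ell-2}\}$ then contains $\ell-2$ clauses of $Z$ and the further clause $(u_1\to u_0)$.

For each chosen block, toss a fair coin and give all its literals the resulting value. Toss an independent coin for each remaining variable. Clauses contained in a block are satisfied, and every other clause is falsified with probability $1/4$. Since $\ell-1\ge 2f$, we get
$$\tau(\Phi)\le\min\Big\{f,\ \frac{m-2f}{4}\Big\}\le\frac m6.\qquad\Box$$

**Theorem 3.1.** *The largest distance of an ROR-free 2CNF formula with $m$ clauses is $\lfloor m/6\rfloor$.*

**Proof:** For the upper bound, apply Lemma 3.1 to each core and use Lemma 2.2. For the lower bound, take $\lfloor m/6\rfloor$ variable-disjoint copies of $\Theta$, and add positive clauses on new variables until there are $m$ clauses. $\Box$

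**Corollary 3.1.** *Given a 2CNF formula with $m$ clauses, one can compute in polynomial time either a read-once refutation or an assignment that falsifies at most $m/6$ clauses.*

**Proof:** In each core, compute a shortest flip and test whether the model in Lemma 2.3 exists. If it does not, the proofs of Lemmas 2.3 and 2.1 construct a read-once refutation.

If it does, the rest of the proof of Lemma 3.1 applies, since it makes no other use of ROR-freeness. Derandomize the coins by conditional expectations, and keep the better of the two assignments. Finally, delete the falsified clauses of all cores and compute a model of what remains, which exists by Lemma 2.2. $\Box$

## 4 The Distance of Strongly Connected ROR-free Formulas

The extremal formulas of Section 3 have many small cores. In this section, we show that a single core contributes only $O(\sqrt n)$ to the distance. Throughout the section, $\Phi$ is strongly connected and ROR-free, $n$ is its number of variables, and $\tau=\tau(\Phi)$. By Lemma 3.1, $\Phi$ has no unit clause.

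We first weight the clauses so that every assignment falsifies weight $\Omega(\tau)$. We then construct a flip for which the assignment from Lemma 2.3 falsifies weight only $O(n/\tau)$. The flip may be long. However, the clauses falsified on it, apart from a set of small weight, will be offset by clauses with two true literals.

An arc **leaves** a set $S$ if its tail is in $S$ and its head is not. The first lemma chooses the start of the flip.

**Lemma 4.1.** *There are a literal $x$ and a sub-formula $\Psi\subseteq\Phi$ with $\tau(\Psi)\ge\tau/2$ such that the following holds. If $S$ is consistent, $x\in S$, and all arcs leaving $S$ have their clauses in $\Psi$, then at least $\tau/2$ arcs leave $S$.*

**Proof:** Order the literals $v_1,\dots,v_{2n}$ so that each one after the first is the head of an arc from an earlier one. Let $x=v_1$.

Call $j$ good if every consistent set containing $v_1,\dots,v_j$ is left by at least $\tau/2$ arcs. The index $2n$ is vacuously good, and the empty set shows that $0$ is not. Let $j$ be the least good index. Then some consistent set $S^*\supseteq\{v_1,\dots,v_{j-1}\}$ is left by fewer than $\tau/2$ arcs. Let $\Psi$ consist of the clauses with no variable of $S^*$.

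Make the literals of $S^*$ true, and assign the other variables optimally for $\Psi$. A falsified clause outside $\Psi$ has the form $(u\to v)$ with $u\in S^*$ and $v\notin S^*$. Hence $\tau\le\tau(\Psi)+\tau/2$.

Each of $v_1,\dots,v_j$ can be reached from $x$ by arcs with tails in $S^*$, and the clauses of these arcs are not in $\Psi$. So a set $S$ as in the statement contains $v_1,\dots,v_j$. The claim follows because $j$ is good. $\Box$

Fix such $x$ and $\Psi$. For an assignment $\sigma$, let $N_\sigma$ be the set of clauses with no true literal, and $P_\sigma$ the set of clauses with two true literals. These are the clauses of the true-to-false arcs and of the false-to-true arcs, respectively.

The next lemma uses linear programming duality and threshold cuts, as in the multicut method for 2CNF clause deletion [6]. That method loses a polylogarithmic factor in general. Here Lemma 2.3 reduces the loss to a constant. Balanced clause weights also appear in Yoshida's property tester for 2SAT [14].

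**Lemma 4.2.** *There are weights $h:\Phi\to[0,1]$, equal to zero outside $\Psi$, such that every assignment $\sigma$ satisfies*
$$h(N_\sigma)=h(P_\sigma)\ge\tau/64.$$

**Proof:** Let $\mathcal W$ be the set of closed walks in $G(\Psi)$ that consist of a path from a literal to its complement and a path back. This set is finite and non-empty. Let $\mu_W(C)$ be the number of times that $W$ traverses an arc of the clause $C$. Choose $z_W\ge0$ to maximize $Y=\sum_W z_W$ subject to
$$h(C):=\sum_{W\in\mathcal W}z_W\,\mu_W(C)\le1\qquad\text{for all }C\in\Psi.$$
Under any assignment, each $W$ has equally many true-to-false and false-to-true steps, and at least one of each. Thus $h(N_\sigma)=h(P_\sigma)\ge Y$. It remains to prove that $\tau(\Psi)\le32Y$.

By duality, the clauses of $\Psi$ have non-negative lengths, with sum $Y$, under which every $W\in\mathcal W$ has length at least $1$. By optimality, some $W$ has length exactly $1$. Hence $G(\Psi)$ has a flip $Z$ of length at most $1/2$. Let $d(u,v)$ be the least length of a walk from $u$ to $v$ in $G(\Psi)$, or $\infty$ if there is none. Then
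$$d(u,v)=d(\neg v,\neg u)\qquad\text{and}\qquad d(v,\neg v)+d(\neg v,v)\ge1.$$

Divide the vertices of $Z$ into those within $1/4$ of its start, measured along $Z$, and the rest. From each part, form two sets. The first consists of its literals $v$ with $d(v,\neg v)\ge1/2$. The second consists of the complements of its other literals. Each of the four resulting sets $U$ has two properties:

- $d(u,\neg u)\ge1/2$ for all $u\in U$;
- $\min\{d(u,v),d(v,u)\}\le1/4$ for all $u,v\in U$.

If $u,v\in U$ and $d(u,v)\le1/4$, then
$$d(u,\neg v)=d(v,\neg u)\ge d(u,\neg u)-d(u,v)\ge1/4.$$
So for $0\le\theta<1/4$, the set $X_\theta=\{v:d(U,v)\le\theta\}$ contains $U$ and no complement of a member of $U$. For uniformly random $\theta$, the probability that an arc leaves $X_\theta$ is at most four times its length. Each clause has two arcs, so some $X_\theta$ is left by at most $8Y$ arcs of $G(\Psi)$.

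Delete the clauses of these arcs from $\Psi$, for each non-empty $U$. At most $32Y$ clauses are deleted. Afterwards, no variable of $Z$ has both its literals in one strong component. A remaining contradictory closed walk would therefore avoid $\mathrm{cl}(Z)$, contrary to Lemma 2.3. Hence $\tau(\Psi)\le32Y$. $\Box$

We now describe the search that constructs the flip. Each arc of $G(\Phi)$ inherits the weight of its clause. An arc has **class** $i\ge0$ if its weight lies in $(2^{-i-1},2^{-i}]$, and its **delay** is then $2^{-i}$. Arcs of weight zero have no class and delay zero. Thus the weight of an arc never exceeds its delay.

The search grows a set $S$, starting from $S=\{x\}$ at time $0$. Let $\mathrm{time}(v)$ be the time at which $v$ enters $S$. There are two kinds of step, and neither takes any time.

1. **Single step.** If an arc $u\to v$ leaves $S$ and the current time equals $\mathrm{time}(u)$ plus its delay, add $v$ to $S$. This arc is the parent arc of $v$.
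2. **Bundle step.** A **bundle** is a non-empty set of arcs of one class, all leaving $S$, that form a $10$-edge-connected graph when directions are ignored. If there is a bundle, add all its heads to $S$, each with a parent arc from the bundle.

Steps are performed one at a time, in any order. When no step applies, the clock runs until one does. The search stops as soon as $S$ is inconsistent. This happens at some finite time $T$, since $G(\Phi)$ is strongly connected.

**Lemma 4.3.** $T\le144\,n/\tau$.

**Proof:** While the clock runs, $S$ is consistent and no arc of weight zero leaves it. By Lemma 4.1, at least $\tau/2$ arcs leave $S$.

A graph on $r\ge1$ vertices with no $10$-edge-connected subgraph on two or more vertices has at most $9(r-1)$ edges. This well-known bound follows by splitting along a cut of at most nine edges and using induction. While the clock runs, there is no bundle. So at most $9\sum_i n_i$ arcs leave $S$, where $n_i$ is the current number of endpoints of class-$i$ arcs leaving $S$.

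Fix a literal $v$ and a class $i$. The literal $v$ can be the tail of a class-$i$ arc leaving $S$ only during the $2^{-i}$ time units after it enters $S$. Once it is the head of such an arc, it enters $S$ within $2^{-i}$ time units, unless the search stops first. Hence $v$ contributes to $n_i$ for a total time of at most $2\cdot2^{-i}$. Integrating over time gives
$$\frac\tau2\,T\le9\sum_{i\ge0}2n\cdot2\cdot2^{-i}=72n.\qquad\Box$$

**Lemma 4.4.** *Some assignment $\sigma$ satisfies $h(N_\sigma)\le4T+4$.*

**Proof:** The parent arcs form a tree rooted at $x$. The final set $S$ contains a complementary pair $y,\neg y$. Let $R_1$ and $R_2$ be the tree paths from $x$ to these two literals. Then $R_1$ followed by the mirror of $R_2$ is a flip from $x$. By Lemma 2.3, there is an assignment $\sigma$ with
$$N_\sigma\subseteq\mathrm{cl}(R_1)\cup\mathrm{cl}(R_2).$$
Each tree path contains at most one parent arc from any step. We consider three kinds of arcs of $R_1$ and $R_2$.

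*Arcs from single steps.* Entry times never decrease along a tree path, and across such an arc they increase by at least its weight. These arcs therefore have total weight at most $2T$.

*Arcs from the last step, if it is a bundle step.* There are at most two, so their total weight is at most $2$.

*Arcs from earlier bundle steps.* Let $S'$ be the consistent set just before the last step. Every earlier bundle has all its endpoints in $S'$, and every arc of $R_1$ or $R_2$ has its tail in $S'$.

Let $B$ be an earlier bundle, of class $i$, that contains a true-to-false arc. The clause of any such arc lies in $N_\sigma$, so the arc or its mirror lies on $R_1$ or $R_2$. The tail of the mirror is the complement of a member of $S'$, so it is not in $S'$. Thus the arc itself lies on $R_1$ or $R_2$. It follows that $B$ has at most two true-to-false arcs, and their total weight is at most $2\cdot2^{-i}$.

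On the other hand, $B$ has both true and false endpoints. By edge-connectivity, at least ten of its arcs join a true and a false literal. At least eight of them lead from false to true, and their total weight exceeds $4\cdot2^{-i}$.

Distinct bundles are disjoint, since they have no head in common. Distinct arcs with both endpoints in $S'$ have distinct clauses, since $S'$ is consistent. So the falsified clauses of the earlier bundles have total weight at most $h(P_\sigma)/2$.

Adding the three bounds gives $h(N_\sigma)\le2T+2+h(P_\sigma)/2$. Since $h(P_\sigma)=h(N_\sigma)$, the lemma follows. $\Box$

**Theorem 4.1.** *A strongly connected ROR-free 2CNF formula with $n$ variables has distance at most $200\sqrt n$.*

**Proof:** Lemmas 4.2, 4.3 and 4.4 give $\tau/64\le576\,n/\tau+4$. By Lemma 3.1, $\tau<n/2$. Hence
$$\tau^2\le36864\,n+256\,\tau<40000\,n.\qquad\Box$$

**Corollary 4.1.** *An ROR-free 2CNF formula with $n$ variables and $c$ cores has distance at most $200\sqrt{cn}$.*

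**Proof:** Apply Theorem 4.1 to each core, and use Lemma 2.2 and the Cauchy–Schwarz inequality. $\Box$

*Example (2):* Theorem 4.1 fails for the variable-once refutations of [7], in which each variable is resolved upon at most once. Start with the four two-literal clauses on two variables. Replace each clause $(a\vee b)$ by $k$ pairs $(a\vee z),(\neg z\vee b)$, each with a new variable $z$. The result is strongly connected, has $4k+2$ variables, and has distance $k$.

By Theorem 4.1 of [7], a variable-once refutation requires a minimal unsatisfiable sub-formula with one more clause than variables. Here every minimal unsatisfiable sub-formula consists of one pair for each original clause, so it has eight clauses and six variables.

## 5 ROR-free Formulas of Large Distance

In this section, we show that the order $\sqrt n$ cannot be lowered. The construction borrows the topological idea of the Escher walls of Lovász and Schrijver (see [11]). These are graphs in the projective plane that are far from bipartite but have no two disjoint odd cycles.

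Take a $2k\times2k$ array of cells $(i,j)$, with rows numbered from the top and columns from the left. Write $i'=2k+1-i$. Direct the first $k$ rows to the right and the others to the left. Direct the first $k$ columns upwards and the others downwards. We construct the formula $\Gamma_k$ as follows.

1. For each cell $c$, create variables $p_c$ and $q_c$ and the clause $(p_c\to q_c)$.
2. Whenever a cell $e$ immediately follows a cell $c$ in a directed row or column, add the clause $(q_c\to p_e)$.
3. Let $a_i$ be the $p$-variable of the first cell of row $i$, and let $b_j$ be the $q$-variable of the last cell of column $j$. For $1\le i\le k$, add the **twisted** clauses $(a_i\vee a_{i'})$ and $(\neg b_i\vee\neg b_{i'})$.

The formula has $n=8k^2$ variables, and each occurs in at most three clauses.

**Theorem 5.1.** *For every $k\ge1$, the formula $\Gamma_k$ is strongly connected and ROR-free, and $\tau(\Gamma_k)=k=\sqrt{n/8}$.*

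**Proof:** We prove the three claims in turn.

*Strong connectivity.* Following row $i$ and then column $j$ gives a walk $a_i\leadsto b_j$. For all $i,j,r$, we therefore have a walk
$$a_i\leadsto b_j\to\neg b_{j'}\leadsto\neg a_{r'}\to a_r.\tag{1}$$
So all the $a_i$ and $b_j$ lie in one contradictory strong component. Every positive literal lies on a walk from some $a_i$ to some $b_j$. Hence this component contains all literals.

*Distance.* The all-true assignment falsifies $k$ clauses. For $i\le k$, let $\mathcal R_i$ consist of $(a_i\vee a_{i'})$ and the clauses along rows $i$ and $i'$, including those of their cells. For $j\le k$, define $\mathcal C_j$ in the same way from $(\neg b_j\vee\neg b_{j'})$ and columns $j$ and $j'$.

The sets $\mathcal R_i$ are pairwise disjoint, and so are the sets $\mathcal C_j$. An assignment that falsifies fewer than $k$ clauses thus satisfies some $\mathcal R_i$ and some $\mathcal C_j$. Since it satisfies $\mathcal R_i$, all variables of row $i$ or of row $i'$ are true. Columns $j$ and $j'$ both meet that row, so $b_j$ and $b_{j'}$ are true. This falsifies the twisted clause of $\mathcal C_j$, a contradiction.

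*ROR-freeness.* Draw the array as a grid centered in a disc. Extend each row from its first cell, and each column from its last cell, straight to the boundary. The extensions of rows $i$ and $i'$ end at antipodal points, as do those of columns $j$ and $j'$. Identify antipodal boundary points. The disc becomes a projective plane, and the extensions become the edges of the twisted clauses.

At each cell, the two incoming directions are adjacent in the cyclic order. So the cell can be split into the edge $p_cq_c$ without creating a crossing. This embeds the variable graph in the projective plane.

An arc joins literals of different signs exactly when its clause is twisted. The cycle of a simple flip therefore has an odd number of twisted edges. It crosses the boundary of the disc an odd number of times, and so it is non-contractible.

By Lemma 2.1, a read-once refutation would give two edge-disjoint cycles of this kind. They would be vertex-disjoint, since all degrees are at most three. But any two non-contractible closed curves in the projective plane intersect. $\Box$

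The union of $c$ variable-disjoint copies of $\Gamma_k$ has $n=8ck^2$ variables and distance $\sqrt{cn/8}$. Thus Corollary 4.1 is also optimal up to its constant.

## 6 The Complexity of ROR at Large Distance

Above the bounds of Theorems 3.1 and 4.1, the answer to the ROR problem is always yes. In this section, we show that the problem is hard not far below them. Membership in **NP** is clear. Hardness for a class of formulas means that the reduction produces only formulas in that class.

**Theorem 6.1.** *The ROR problem is **NP-complete** for strongly connected 2CNF formulas with $n$ variables and distance at least $\sqrt n/3$.*

**Proof:** Let $H=(V,E)$ be a directed graph without loops or parallel arcs, with distinct vertices $s_1,t_1,s_2,t_2$. It is **NP-complete** to decide whether $H$ has arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [4]. We may assume that each of the two paths exists on its own. We may also assume that every vertex lies on a walk from $\{s_1,s_2\}$ to $\{t_1,t_2\}$.

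Let $k=|V|+18$. We construct $\Phi$ from $\Gamma_k$ by putting $H$ in place of the cell $(1,1)$.

1. Delete $p_{1,1}$, $q_{1,1}$ and the five clauses that contain them.
2. Create a variable for each vertex of $H$, and a clause $(u\to v)$ for each arc $(u,v)$.
3. Add the four **attaching** clauses
$$(s_1\vee a_{2k}),\qquad(t_1\to p_{1,2}),\qquad(q_{2,1}\to s_2),\qquad(\neg t_2\vee\neg b_{2k}).$$

Put $a_1=s_1$ and $b_1=t_2$. The first and last attaching clauses count as twisted.

The sets $\mathcal R_i$ and $\mathcal C_j$ with $2\le i,j\le k$ are unchanged, so $\tau(\Phi)\ge k-1$. Since $n\le8k^2+|V|\le9(k-1)^2$, we have $\tau(\Phi)\ge\sqrt n/3$.

The walk $a_i\leadsto b_j$ still exists whenever $(i,j)\ne(1,1)$. Using (1) with $j=2$, and then with $i=r=2$, we see that all the $a_i$ and $b_j$ lie in one contradictory strong component. By our assumptions on $H$, every positive literal still lies on a walk from some $a_i$ to some $b_j$. So $\Phi$ is strongly connected.

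Assume that $H$ has the two arc-disjoint paths. Let $p=a_{2k}$ and $q=b_{2k}$, which are the variables of the cell $(2k,2k)$. Row $1$ and column $2k$ give the flip
$$\neg p\to s_1\leadsto t_1\leadsto p.$$
Row $2k$ and column $1$ give the flip
$$p\to q\leadsto s_2\leadsto t_2\to\neg q\to\neg p.$$
These flips have no common clause, so $\Phi$ has a read-once refutation.

Now assume that $\Phi$ has a read-once refutation. As before, we obtain two simple flips whose cycles are edge-disjoint, each with an odd number of twisted edges. The cycles have no common vertex outside $H$.

In the embedding of Theorem 5.1, represent $H$ by a small disc. The attaching edges reach this disc in the cyclic order $s_1,t_2,t_1,s_2$, and each cycle uses an even number of them. Suppose that one cycle uses none, or that each uses two adjacent ones. Then the cycles can be completed inside the small disc to disjoint non-contractible closed curves, which is impossible. So one cycle contains an undirected path $Q_1$ in $H$ from $s_1$ to $t_1$, and the other contains an undirected path $Q_2$ in $H$ from $s_2$ to $t_2$.

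It remains to show that these paths are directed. In the clauses of a simple flip, the starting variable occurs twice with the same sign, and every other variable occurs once with each sign. The vertices of $Q_i$ together have equally many positive and negative occurrences in their cycle. This is because each arc of $Q_i$ contributes one of each, while the attaching clauses contain $s_i$ and $\neg t_i$. Hence the starting variable is not on $Q_i$, and each vertex of $Q_i$ occurs once with each sign. Following $Q_i$ from $s_i$, we find that every arc points forwards. Thus $Q_1$ and $Q_2$ are the required paths. $\Box$

**Corollary 6.1.** *For every fixed $\varepsilon>0$, the ROR problem is **NP-complete** for 2CNF formulas with $m$ clauses and distance at least $m/6-m^\varepsilon$.*

**Proof:** Given a formula with $m_0$ clauses, add $M=m_0^{\lceil1/\varepsilon\rceil}$ copies of $\Theta$, each on new variables. By Lemma 2.1, this does not change the answer. The new formula has $m=m_0+6M$ clauses, and its distance is at least $M=(m-m_0)/6\ge m/6-m^\varepsilon$. $\Box$

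*Remark.* We have not used the reduction from edge-disjoint cycles in Theorem 5.2 of the arXiv version of [7], because it can map a no-instance to a yes-instance. The graph with arcs $(s,a),(t,a),(a,b),(b,s),(b,t)$ has no edge-disjoint paths from $s$ to $t$ and from $t$ to $s$. It is mapped to
$$\{(\neg x\vee a),\ (x\vee a),\ (\neg a\vee b),\ (\neg b\vee x),\ (\neg b\vee\neg x)\}.$$
The first three clauses give $(b)$ and the last two give $(\neg b)$, which yields a read-once refutation. The theorem itself stands. It is also derived in [7] from a reduction of Szeider [12], and it follows from Theorem 6.1.

## 7 Conclusion

In this paper, we measured the incompleteness of read-once resolution on 2CNF formulas by their distance from satisfiability. The largest distance of an ROR-free formula with $m$ clauses is exactly $\lfloor m/6\rfloor$. For strongly connected formulas with at most $n$ variables, it is of order $\sqrt n$. The ROR problem stays **NP-complete** to within an additive $m^\varepsilon$ of the first bound, and to within a constant factor of the second.

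We have not determined the best constant in Theorem 4.1, which lies between $1/\sqrt8$ and $200$. The best bound in terms of $n$ for arbitrary ROR-free 2CNF formulas is also open. Copies of the formula in Example (1) have distance $n/4$, while Lemmas 2.2 and 3.1 show that the distance is always less than $n/2$.
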